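# Identifying Conditionally Invariant Components with ReLU Networks: Neighborly Polytopes and the 3d/2 Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditionally invariant components (CICs) are features whose distribution given the label is the same in the source and target domains. They are learned by matching conditional distributions across source domains, so their use depends on having enough of these domains. When the domains differ by Gaussian mean shifts in $d$ directions, linear features need $d+1$. We determine the corresponding number for ReLU networks of unrestricted depth and width. The smallest number of randomly drawn source domains that almost surely forces every matched network to be a CIC is exactly $\lfloor 3d/2\rfloor+2$. More precisely, $d+1+k$ generic domains suffice if and only if their shifts are not the vertices of a $k$-neighborly polytope. As a consequence, the population importance-weighted conditional invariant penalty attains the optimal conditionally invariant target risk, with a number of domains that depends on neither the network size nor the ambient dimension.

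## 1 Introduction

In domain adaptation, a classifier is trained on labeled source data and evaluated on a target distribution for which no labels are available. One way to relate the two is to assume that some features keep their distribution, given the label, in every domain. These features are called conditionally invariant components (Gong et al., 2016; Heinze-Deml and Meinshausen, 2021). The conditional invariant penalty (CIP) searches for them by matching class-conditional feature distributions across several source domains.

Wu, Chen, Ha and Yu (2025) show that CICs can correct label shift, detect the failure of other algorithms, and prevent label flipping. Each use requires that a feature matched on the sources remain matched on the target. They establish this for linear features under Gaussian mean shifts, with a number of sources proportional to the shift dimension $d$.

In practice the features are neural networks, and here the situation is unclear. In an experiment with $d=5$, Wu et al. (2025, Appendix E.1) find that six or seven sources serve a linear model, while a two-layer network takes all 32 available ones. Counting parameters also suggests that larger networks need more domains. For arbitrary measurable features no finite number is enough: Lyapunov's convexity theorem gives a set of probability $1/2$ in every source and of a different probability in a new target.

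We therefore ask how many randomly drawn source domains make CIP valid for all ReLU networks at once.

### 1.1 Our contributions

First, we show that $\lfloor 3d/2\rfloor+2$ source domains suffice almost surely. The statement covers all ReLU networks simultaneously. It also allows the observations to be produced from the Gaussian variables by a non-injective ReLU generator.

Second, we show that this number is optimal, and we characterize the generic configurations that fail. They are the vertex sets of sufficiently neighborly polytopes. For example, when $d=2$, four shifts in convex position always admit a spurious network whose distributions match exactly, whereas five generic shifts never do.

Third, we deduce a target risk guarantee for importance-weighted CIP (IW-CIP) with network features.

Section 2 sets up the problem and reviews related work. Section 3 states the main results, Section 4 presents the mechanism behind them, and Section 5 discusses their limits. A worked example and all proofs are in the appendices.

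## 2 Background and problem setup

### 2.1 Domain adaptation under Gaussian mean shifts

By a *network* we mean a continuous map that is affine on each of finitely many polyhedra covering its domain. These are exactly the maps computed by finite ReLU networks (Arora et al., 2018). There are $M$ source domains and a target domain $\mathfrak T$. Labels lie in $\{1,\dots,L\}$, and each has positive probability in every domain.

**Assumption 1.** In domain $m\in\{1,\dots,M,\mathfrak T\}$, given $Y=y$,
$$X=F_y\big(\mu_y+P_yv_y^{(m)}+\epsilon\big),\qquad \epsilon\sim\mathcal N(0,\Sigma).$$
Here $\Sigma\succ0$, the matrix $P_y\in\mathbb R^{p\times d_y}$ has full column rank, and $F_y$ is a network.

With $F_y$ the identity, this is the model of Wu et al. (2025, Assumption 1).

Let $\Phi$ be a class of feature maps, $\mathcal G$ a class of classifiers, and $\mathfrak D$ a metric on distributions. *Population CIP* minimizes the average source risk of $g\circ\phi$ over $\mathcal G\times\Phi$, subject to
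$$\mathfrak D\Big(\mathcal P^{(m)}_{\phi(X)\mid Y=y},\ \mathcal P^{(m')}_{\phi(X)\mid Y=y}\Big)=0\quad\text{for all }y\text{ and all }m,m'\le M. \tag{1}$$
*Population IW-CIP* obtains label weights from the confusion matrices of the CIP classifier, following Lipton et al. (2018). It then minimizes the reweighted source risk subject to (1).

A map $\phi$ is *conditionally invariant* if (1) also holds with the target included. The *optimal conditionally invariant classifier* $h^\star$ minimizes the target risk $\mathcal R^{(\mathfrak T)}$ over such maps.

### 2.2 Identifying designs

The constraint (1) acts on one class at a time, so we drop the label. A *design* is a list $v_1,\dots,v_M\in\mathbb R^d$ with $d\ge1$. A *shift family* is a family $\mathcal N_v=\mathcal N(\mu+Pv,\Sigma)$, $v\in\mathbb R^d$, on some $\mathbb R^p$, with $\operatorname{rank}P=d$ and $\Sigma\succ0$. A network is *matched* if its law under $\mathcal N_{v_m}$ does not depend on $m$.

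**Definition 1 (Identifying design).** A design is *identifying* if, in every shift family, every matched network satisfies $\phi(x+Pv)=\phi(x)$ for all $x$ and $v$.

A design is in *general position* if any $d+1$ of its points are affinely independent. It is *generic* if the coordinates of $v_2-v_1,\dots,v_M-v_1$ are algebraically independent over $\mathbb Q$. Generic designs are in general position. If these differences have a joint density, the design is generic almost surely.

A *dependence* is a vector $c\in\mathbb R^M$ with $\sum_mc_m=0$ and $\sum_mc_mv_m=0$.

**Definition 2 (Neighborly design).** A design is *$k$-neighborly* if every nonzero dependence has at least $k+1$ positive entries, and hence also at least $k+1$ negative entries.

In general position this is the usual notion: any $k$ of the points span a face of the convex hull (Grünbaum, 2003, Chapter 7). In particular, 1-neighborly means in convex position. Any $d+2$ points carry a nonzero dependence, so
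$$\text{a $k$-neighborly design with } M\ge d+2 \text{ has } k\le\lfloor d/2\rfloor. \tag{2}$$

**Notation.** A *profile* is a vector $(\ell(v_1),\dots,\ell(v_M))$ with $\ell$ affine. The profiles form a subspace $\mathcal A\subset\mathbb R^M$, whose orthogonal complement is the space of dependences. A function $f:\mathbb R\to\mathbb R$ acts on vectors entrywise. We write $e_m$ for the coordinate vectors of $\mathbb R^M$, $\mathbf 1$ for their sum, and $\equiv$ for equality modulo $\mathbb R\mathbf 1$.

### 2.3 Related work

**Number of domains.** Chen and Bühlmann (2021) and Wu et al. (2025) analyze CIP with linear features. Domain counts for other linear invariance methods are given by Rosenfeld et al. (2021), Chen et al. (2022) and Wang et al. (2023). For nonlinear invariant risk minimization, Arjovsky et al. (2019) leave the count open, and the bound of Arjovsky (2021) grows with the number of parameters. Ahuja et al. (2024) identify stable latent variables using injective mixing and a reconstruction constraint. We use neither, and we place no bound on the network size. To our knowledge, the threshold $\lfloor3d/2\rfloor+2$ and its connection with neighborliness are new.

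**Piecewise affine images of Gaussians.** Kivva et al. (2022) and P. Wu (2026) prove identifiability results by comparing Gaussian mixture densities on invertible branches of a map. A feature map reduces dimension, so its density instead involves Gaussian measures of moving polyhedra.

**Tools.** We treat these measures as iterated integrals (K.-T. Chen, 1977) and apply an independence theorem of Deneufchâtel et al. (2011). Our bookkeeping by chains of faces is modeled on Schläfli's differential formula and the Dehn invariant. The lower bound uses Gale duality, Pólya's (1928) theorem on positive forms, and an elementary local-to-global argument of the kind developed by Einsiedler et al. (2003).

## 3 The number of source domains, with target risk guarantees

### 3.1 A sharp threshold

Our first theorem decides which generic designs are identifying. The relevant quantity is the number $k$ of domains beyond the $d+1$ needed for linear features.

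**Theorem 1.** Let $M=d+1+k$ with $k\ge0$.

(a) A generic design that is not $k$-neighborly is identifying.

(b) A $k$-neighborly design in general position is not identifying. More precisely, there is a $p_0$, depending on the design, such that every shift family with $p\ge p_0$ has a matched scalar network whose law under $\mathcal N_v$ differs from its source law for Lebesgue-almost every $v$.

Appendix B.1 derives this from the propositions of Section 4. Genericity in (a) cannot be weakened to general position. If the design is a regular $M$-gon centered at the origin, then $\max_m\langle v_m,x\rangle$ is matched under $\mathcal N(v,I_2)$, however large $M$ is.

Combining Theorem 1 with (2) gives the threshold.

**Theorem 2.** Suppose that $(v_2-v_1,\dots,v_M-v_1)$ has a joint density.

(a) If $M\ge\lfloor3d/2\rfloor+2$, the design is identifying almost surely.

(b) If $M\le\lfloor3d/2\rfloor+1$, the non-identifying designs contain a nonempty open set. They therefore have positive probability whenever the density is everywhere positive.

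(c) There is an absolute constant $\rho>0$ such that $M\le(1+\rho)d$ independent standard Gaussian shifts are non-identifying with probability tending to one as $d\to\infty$.

See Appendix B.2 for the proof. Passing from linear features to all networks thus costs exactly $\lfloor d/2\rfloor+1$ more domains. By (c), a cost proportional to $d$ remains even if only high probability is required.

The experiment mentioned in the introduction uses the non-generic design $\{-1,1\}^5$. In that model $|X_{[6]}-X_{[1]}|$ is matched on all 32 sources and is not matched on the target. Nine generic shifts would exclude every such feature.

### 3.2 Consequences for CIP and IW-CIP

**Corollary 3.** Under Assumption 1, suppose that the source shifts of each class are generic and that $M\ge\lfloor\frac32\max_yd_y\rfloor+2$. Let $\Phi$ be any class of networks.

(a) Every $\phi\in\Phi$ satisfying (1) is conditionally invariant, whatever the target shifts are.

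(b) If the source confusion matrices of population CIP are invertible, then $\mathcal R^{(\mathfrak T)}(h_{\text{IW-CIP}})=\mathcal R^{(\mathfrak T)}(h^\star)$.

(c) Suppose that $\Phi$ is a fixed architecture with a compact parameter set and that $\mathfrak D$ metrizes weak convergence. For all $\varepsilon,R>0$ there is a $\delta>0$ with the following property. If all distances in (1) are at most $\delta$, then all the corresponding source-to-target distances are at most $\varepsilon$, uniformly over target shifts of norm at most $R$.

This is proved in Appendix B.3. In (c), the architecture affects the required matching accuracy but not the number of domains.

## 4 Balanced families: why neighborliness decides identification

Both parts of Theorem 1 pass through one finite object.

**Definition 3 (Balanced family).** A nonempty finite set $\mathcal F$ of nonconstant profiles, with weights $w_u>0$, is *balanced* if
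$$\sum_{u\in\mathcal F}w_u\,f(u)\in\mathcal A\qquad\text{for every } f:\mathbb R\to\mathbb R. \tag{3}$$
It is *symmetric* if $\mathcal F=-\mathcal F$ and $w_{-u}=w_u$.

### 4.1 From networks to balanced families

**Proposition 4.** If a design affinely spans $\mathbb R^d$ and is not identifying, then it has a balanced family.

The proof, in Appendix C.1, shows that matching at one noise level forces identities at all noise levels. As the noise grows, these identities converge to (3), for the profiles of certain affine pieces of the network.

**Proposition 5.** A generic design with $M=d+1+k$ that is not $k$-neighborly has no balanced family.

This is proved in Appendix C.2. Genericity allows the pattern of equal entries in a balanced family to be transferred to any other design. We choose one on which it contradicts strict convexity.

### 4.2 From balanced families to networks

In the next two propositions the design is in general position and $k$-neighborly, with $M=d+1+k$ and $k\ge1$.

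**Proposition 6.** Every nonconstant profile in $[-1,1]^M$ belongs to a symmetric balanced family contained in $[-1,1]^M$.

A balanced family only describes the large-noise limit. To build a network we need an exact identity with positive coefficients.

**Proposition 7.** There are $N\ge2$, $K\ge1$, nonconstant profiles $u^1,\dots,u^N$ (with repetitions allowed), and numbers $a_{ij}<b_{ij}$ such that
$$\sum_{i=1}^N f(u^i)\prod_{j=1}^K\big(f(b_{ij})-f(a_{ij})\big)\equiv0\qquad\text{for every }f:\mathbb R\to\mathbb R. \tag{4}$$

Appendices C.3 and C.4 contain the proofs. When $f$ is a Gaussian distribution function, the $m$-th entry of each summand in (4) is the probability of a box in domain $m$. The network of Theorem 1(b) assembles these boxes using maxima and minima.

## 5 Discussion

For generic Gaussian mean shifts, whether CIP identifies CICs among all ReLU networks is decided by the face structure of the convex hull of the shifts. The resulting threshold is $\lfloor3d/2\rfloor+2$.

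The results have three limits. They concern population distributions, and Corollary 3(c) supplies no rate. The networks in Theorem 1(b) use many unshifted coordinates, and we do not bound $p_0$, so the threshold may be smaller when $p$ is close to $d$. Finally, non-generic designs are not fully classified. It would be interesting to know whether the converse of Proposition 4 holds for all of them.

## Appendix A. An illustrative example

Let $d=2$ and let four points be in convex position. Label them so that
$$av_1+(1-a)v_2=bv_3+(1-b)v_4,\qquad a,b\in(0,1).$$
The vectors
$$u^1=(a-1,a,0,0),\qquad u^2=(0,-1,a-1,a-1),\qquad u^3=(1,0,a,a)$$
are profiles. They come from the identity of Daróczy and Páles (1987) for $a$-convex functions.

Let $x_1,\dots,x_4$ be the increments of $f$ along $-1<a-1<0<a<1$. Then
$$f(u^1)\equiv(-x_2,x_3,0,0),\qquad f(u^2)\equiv(x_2,-x_1,0,0),\qquad f(u^3)\equiv(x_4,-x_3,0,0).$$
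With $\kappa=f(1)-2f(0)+f(-1)$, expansion gives
$$(x_1x_3+2x_2x_3+x_2x_4)f(u^1)+(x_2+x_3)\big(x_3f(u^2)+x_2f(u^3)\big)\equiv x_2x_3\,\kappa\,(1,1,0,0).$$
Exchanging the two diagonals gives a second identity, with increments $x_i'$ and right side $x_2'x_3'\,\kappa\,(0,0,1,1)$. Multiply the first identity by $x_2'x_3'$ and the second by $x_2x_3$. Their sum has the form (4).

## Appendix B. Proofs for Section 3

### B.1 Proof of Theorem 1

Part (a) follows from Propositions 4 and 5.

For (b), change coordinates so that $\mu=0$ and $\Sigma=I$, and let $V$ be the range of $P$. It suffices to find a matched scalar network that is not constant along $V$. Indeed, if its law were the same for all $v$, then part (a) and (2), applied to a generic design of $2d+2$ points, would make it constant along $V$. So for some $t$ the real-analytic function $v\mapsto\mathcal N_v(\phi\le t)$ is nonconstant, and it takes its source value only on a null set.

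If $k=0$, take $\phi=|\ell|$, where $\ell$ is affine, $\ell(Pv_1)=-1$, and $\ell(Pv_m)=1$ for $m\ge2$.

Let $k\ge1$. Take the data of Proposition 7 and set $p_0=d+N(K+2)$. Choose affine functions $\ell_i$ with gradients in $V$ and $\ell_i(Pv_m)=u^i_m$. Let $G$ be the Gram matrix of their gradients, and fix $\tau>0$ with $\tau^2>\|G\|$.

Choose orthonormal coordinates on $V^\perp$. Let $x'$ consist of $N$ of them, and put
$$U=-(\ell_i(x))_{i\le N}+(\tau^2I-G)^{1/2}x'.$$
Let $S_i$ and $Z_{ij}$ be $\tau$ times further distinct coordinates. In domain $m$, all the variables $U_i,S_i,Z_{ij}$ are independent Gaussians of variance $\tau^2$. The mean of $U_i$ is $-u^i_m$, and the others are centered. Define
$$L_i=\max_j(Z_{ij}-b_{ij}),\qquad H_i=\min_j(Z_{ij}-a_{ij}),\qquad W_i=\max\{L_i,\min(U_i,H_i)\},$$
$$\phi=\min\Big\{\min_{i\ne i'}\max(S_i,S_{i'}),\ \min_i\max(S_i,W_i)\Big\}.$$

Fix $t$ and let $f(s)=\mathbb P(S_1\le t+s)$. In domain $m$,
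$$\mathbb P(W_i\le t)=\mathbb P(L_i\le t,\,H_i\le t)+f(u^i_m)\prod_j\big(f(b_{ij})-f(a_{ij})\big),$$
$$\mathbb P(\phi\le t)=\mathbb P(\text{at least two }S_i\le t)+f(0)\big(1-f(0)\big)^{N-1}\sum_i\mathbb P(W_i\le t).$$
By (4), the last expression does not depend on $m$. Hence $\phi$ is matched.

The affine map $x\mapsto(U,S,Z)$ is onto. Choose a point where $U_1=0$, $Z_{1j}=(a_{1j}+b_{1j})/2$, $S_1=-1$, and $S_i=1$ for $i\ge2$. Near that point $\phi=U_1$, which varies along $V$ because $u^1$ is nonconstant. ∎

### B.2 Proof of Theorem 2

In (a) we have $k\ge\lfloor d/2\rfloor+1$, so (2) and Theorem 1(a) apply.

If $M\le d$, a linear feature shows that no design is identifying. We may therefore assume $k\ge0$ in (b) and (c).

For (b), we have $2k\le d$. Take distinct points $v_m=(t_m,t_m^2,\dots,t_m^d)$, which are in general position. Suppose that a nonzero dependence $c$ had negative set $J$ with $|J|\le k$. The profile $u_m=\prod_{j\in J}(t_m-t_j)^2$ would then give $\langle c,u\rangle>0$, which is impossible. So this design is $k$-neighborly.

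General position is an open condition. So is $k$-neighborliness, since a limit of unit vectors with at most $k$ positive entries has at most $k$ positive entries. Theorem 1(b) now gives (b).

For (c), Donoho and Tanner (2005) show that for some $\rho\in(0,1)$, a sample of $2d$ independent standard Gaussian points in $\mathbb R^d$ is $\lfloor\rho d\rfloor$-neighborly with probability tending to one. Sub-designs inherit this property, and $k\le\lfloor\rho d\rfloor$. Apply Theorem 1(b). ∎

### B.3 Proof of Corollary 3

By Theorem 1(a) and (2), the design of each shifted class is identifying. Applying this to the network $\phi\circ F_y$ gives (a).

By (a), the true ratios of target to source label probabilities solve the confusion-matrix equations. Invertibility makes them the only solution. With these weights, the reweighted source risk of every feasible classifier equals its target risk. So IW-CIP and $h^\star$ minimize the same function over the same set, which gives (b).

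The feature laws are weakly continuous in the parameters and the shift. If (c) failed, a convergent subsequence of counterexamples with $\delta\to0$ would contradict (a). ∎

## Appendix C. Proofs for Section 4

### C.1 Proof of Proposition 4

Take a matched network that is not constant along the range $V$ of $P$. Passing to one output coordinate and changing variables, we may assume that $\phi$ is scalar, $\mu=0$ and $\Sigma=I$. Write $\omega$ for the standard normal density.

**Slices.** Choose a finite hyperplane arrangement such that on each closed cell $C$, the function $\phi$ equals an affine function $\ell_C$ with gradient $a_C$. Some cell $C^*$ has $a_{C^*}\notin V^\perp$.

The image under $\phi$ of each face of the arrangement is a closed interval, possibly a point. Choose a nonempty open interval $I\subset\phi(C^*)$ that contains no endpoint of any of these intervals. Call a face *active* if its image meets $I$. Every face containing an active face is active.

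For an active face $C$ and $t\in I$, the slice $C_t=C\cap\{\phi=t\}$ is a polyhedron of dimension $\dim C-1$. Its facets are the slices $C'_t$ of the active facets $C'$ of $C$. The outer unit normal $n_{C,C'}$ of $C'_t$ within $C_t$ does not depend on $t$.

Fix a center $z\in\mathbb R^p$ and put
$$h_{C,C'}(t)=\langle n_{C,C'},x-z\rangle,\qquad x\in C'_t .$$
This is an affine function of $t$. Let $\gamma_C(t,\sigma,z)$ be the probability that the orthogonal projection of $\mathcal N(z,\sigma^2I)$ onto the affine hull of $C_t$ falls in $C_t$. It equals one when $C_t$ is a point.

Equivalently, $\gamma_C$ is the probability that a standard Gaussian vector $\xi$ satisfies $\langle n_{C,C'},\xi\rangle\le h_{C,C'}/\sigma$ for all $C'$. Differentiating in these thresholds gives
$$d\gamma_C=\sum_{C'}\omega(h_{C,C'}/\sigma)\,\gamma_{C'}\;d(h_{C,C'}/\sigma), \tag{5}$$
in all the variables $t,\sigma,z$.

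For an active cell, put $n_C=a_C/\|a_C\|$ and $h_C(t)=(t-\ell_C(z))/\|a_C\|$. Thus $h_C(t)=\langle n_C,x-z\rangle$ for $x\in C_t$. On $I$, the law of $\phi$ under $\mathcal N(z,I)$ has the continuous density
$$\sum_{\text{active cells }C}h_C'\,\omega(h_C)\,\gamma_C(t,1,z). \tag{6}$$

**Lemma 8.** Let $\mathcal H$ be a finite set of affine functions with positive slopes. Let $\mathcal I$ be the real span of $1$ and the iterated integrals of the functions $h'\omega(h)$, $h\in\mathcal H$, from a fixed base point. If $F_h\in\mathcal I$ and $\sum_hh'\omega(h)F_h=0$ on $I$, then every $F_h$ is zero.

*Proof.* Let $E$ be the ring of finite sums $\sum_qr_qe^q$, where $r_q\in\mathbb C(t)$ and $q$ ranges over polynomials with $q(0)=0$. Such representations are unique. Let $\mathbb K$ be the fraction field of $E$.

By Deneufchâtel et al. (2011, Theorem 1), the iterated integrals, including $1$, are linearly independent over the differential field $\mathbb K$ provided that no nontrivial constant combination $\sum c_hh'\omega(h)$ has a primitive in $\mathbb K$.

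Suppose that $F\in\mathbb K$ is such a primitive. The set $\{B\in E:BF\in E\}$ is a nonzero ideal closed under differentiation. Take a nonzero member with the fewest terms, and normalize one of its terms to $1$. Its derivative has fewer terms and so vanishes. Hence this member is constant, and $F\in E$.

The polynomials $h^2-h(0)^2$, $h\in\mathcal H$, are distinct. If $c_h\ne0$, comparing coefficients therefore gives a rational function $r$ for which $r'-hh'r$ is a nonzero constant. Such an $r$ can have no pole, and a polynomial is excluded by degree. So the independence condition holds.

Finally, expand each $F_h$ in iterated integrals, which are entire functions. The coefficient of each iterated integral in $\sum_hh'\omega(h)F_h$ vanishes. The functions $\omega(h)$ are linearly independent, so every $F_h$ is zero. ∎

**Lemma 9.** For all $s\in\mathbb R$, $t\in I$ and $\sigma>0$, the sum of $\gamma_C(t,\sigma,z)$ over the active cells with $\ell_C(z)=s$ is the same at all the centers $z=Pv_m$.

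*Proof.* A *chain* is a sequence of active faces $C_1\supset\dots\supset C_r$ with $\dim C_i=p+1-i$. Its *letters* are $h_1=h_{C_1}$ and $h_i=h_{C_{i-1},C_i}$ for $i\ge2$. We write $n_1,\dots,n_r$ for the corresponding normals.

For a word $\mathbf h$ consisting of $r$ affine functions, define
$$G_{\mathbf h}=\sum\varepsilon_1\cdots\varepsilon_r\,\gamma_{C_r}.$$
The sum is over chains and signs $\varepsilon_i=\pm1$ with $(\varepsilon_1h_1,\dots,\varepsilon_rh_r)=\mathbf h$.

Let $D_{\mathbf h}(t,\sigma)$ be the difference of $G_{\mathbf h}$ between two of the centers. It is odd in each letter, and only finitely many $D_{\mathbf h}$ are nonzero. It vanishes if some letter is zero or the first letter is constant. By (5),
$$dD_{\mathbf h}=\tfrac12\sum_h\omega(h/\sigma)\,D_{(\mathbf h,h)}\;d(h/\sigma) \tag{7}$$
in the variables $t,\sigma$. We show that every $D_{\mathbf h}$ vanishes.

*Step 1: $\sigma=1$, with no constant letters.* Let $\mathcal H$ contain, up to sign, all nonconstant letters at the two centers. By (5) and induction on dimension, $D_{\mathbf h}(\cdot,1)\in\mathcal I$. Equality of the densities (6), together with Lemma 8, gives $D_{(h)}(\cdot,1)=0$. If $D_{\mathbf h}(\cdot,1)=0$, then (7) and Lemma 8 give $D_{(\mathbf h,h)}(\cdot,1)=0$ for every nonconstant $h$.

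*Step 2: a rotation identity.* Suppose that letters $i$ and $i+1$ of $\mathbf h$ are linearly independent. Let $O\in O(2)$ act on these two letters. We claim that
$$\sum_{O\in O(2)}\det(O)\,G_{O\mathbf h}=0. \tag{8}$$
The words $O\mathbf h$ are distinct, so the sum is finite.

Each chain has exactly one partner that differs from it only in $C_i$. This holds because a wall of the arrangement lies in two cells, and a ridge of a polyhedron lies in two facets.

Consider the set $(C_{i-1})_t$, or $\{\phi\le t\}$ when $i=1$. Near a relative interior point of $(C_{i+1})_t$, its cross-section orthogonal to $(C_{i+1})_t$ is a planar sector. The two choices of $C_i$ give the two edges of this sector. For each edge, $n_i$ is the outer normal and $-n_{i+1}$ points along the edge.

The two orthonormal frames $(n_i,n_{i+1})$ therefore have opposite orientations. So the pairs $(h_i,h_{i+1})$ of partner chains differ by an orthogonal matrix of determinant $-1$. Their other letters and their last faces agree.

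A chain contributes to (8) only if its pair $(h_i,h_{i+1})$ is the image of the corresponding pair of $\mathbf h$ under some $O_0\in O(2)$. Summing over $\varepsilon_i$ and $\varepsilon_{i+1}$ gives $4\det(O_0)$ times a factor shared with its partner. Hence partners cancel, which proves (8).

*Step 3: $\sigma=1$, all words.* Suppose that $D_{\mathbf h}(\cdot,1)\ne0$. Choose such a word with the fewest constant letters and, subject to this, with its first constant letter as early as possible. By Step 1 it has a constant letter. The first one is nonzero and occupies a position $i+1\ge2$. Letter $i$ is nonconstant, so (8) applies.

If $O$ has no zero entry, then $O\mathbf h$ has fewer constant letters. If $O$ is antidiagonal, its first constant letter comes earlier. In both cases $D_{O\mathbf h}(\cdot,1)=0$. The four diagonal matrices remain and give $4D_{\mathbf h}(\cdot,1)=0$, a contradiction.

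*Step 4: all $\sigma$.* For words of length $p$ the last slices are points, so $D_{\mathbf h}$ does not depend on $\sigma$ and is zero. Downward induction on the length, using (7) in $\sigma$ and Step 3, shows that every $D_{\mathbf h}$ is identically zero.

The lemma follows by summing $D_{(h)}$ over the letters $h$ with positive slope and root $s$. ∎

**The large-noise limit.** Fix $t\in I$. For an active face $C$, let $K_C$ be the recession cone of $C_t$, and put $e(C)=\dim C_t-\dim K_C$. We claim that $\sigma^{e(C)}\gamma_C$ is bounded uniformly in $\sigma$ and $z$, and that
$$\sigma^{e(C)}\gamma_C(t,\sigma,z)\to w_C>0\qquad(\sigma\to\infty), \tag{9}$$
where $w_C$ does not depend on $z$.

To see this, split the affine hull of $C_t$ into the directions orthogonal to $K_C$ and the span of $K_C$. Let $(z_1,z_2)$ be the projected center. The projection $Q$ of $C_t$ onto the first factor is a bounded polytope of dimension $e(C)$, and
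$$\sigma^{e(C)}\gamma_C=(2\pi)^{-e(C)/2}\int_Qe^{-\|x-z_1\|^2/2\sigma^2}\;\mathbb P\big((x,z_2+\sigma\xi)\in C_t\big)\,dx .$$
Here $\xi$ is standard Gaussian on the span of $K_C$. Each fiber of $C_t$ over $Q$ has recession cone $K_C$, so the probability tends to $\mathbb P(\xi\in K_C)>0$. Dominated convergence proves the claim. Note also that $e(C')\ge e(C)-1$ for every active facet $C'$ of $C$.

Call an active cell *moving* if $a_C\notin V^\perp$, and *fixed* otherwise. Let $e$ be the minimum of $e(C)$ over the moving cells. For $s\in\mathbb R$ and $z\in V$, put
$$\Gamma_s(z)=\sigma^e\sum_{C\text{ fixed},\ \ell_C|_V=s}\gamma_C(t,\sigma,z).$$
By (5), its derivative along $\nu\in V$ is a sum of terms
$$-\langle n_{C,C'},\nu\rangle\,\omega(h_{C,C'}/\sigma)\,\sigma^{e-1}\gamma_{C'}.$$
Let $\tilde C$ be the other cell containing $C'$. There are three cases.

- If $\ell_{\tilde C}=\ell_C$, the terms of $C$ and $\tilde C$ cancel.
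- If $\tilde C$ is fixed and $\ell_{\tilde C}\ne\ell_C$, then $n_{C,C'}\in\operatorname{span}(a_C,a_{\tilde C})\subset V^\perp$, so the term is zero.
- If $\tilde C$ is moving, then $e(C')\ge e-1$. By (9), the term stays bounded as $\sigma\to\infty$ and has a limit independent of $z$.

Integrating along segments shows that $\Gamma_s(z)-\Gamma_s(0)$ converges to a linear function of $z\in V$. Hence $\sum_mc_m\Gamma_s(Pv_m)\to0$ for every dependence $c$.

Now multiply the sum in Lemma 9 at $z=Pv_m$ by $\sigma^ec_m$, add over $m$, and let $\sigma\to\infty$. We obtain
$$\sum_{C\text{ moving},\ e(C)=e}w_C\sum_mc_m\,1\{\ell_C(Pv_m)=s\}=0\qquad\text{for all } s .$$
The profiles $(\ell_C(Pv_m))_m$ of moving cells are nonconstant, because the design affinely spans $\mathbb R^d$. After equal profiles are merged, those in the last display form a balanced family. ∎

### C.2 Proof of Proposition 5

Suppose that $\mathcal F$ is balanced. Let $S$ be the set of entries of its profiles, and join two numbers when they occur in a common profile. Applying (3) to functions supported on one connected component shows that the profiles of that component are balanced. So we may assume that $S$ is connected.

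**Transfer to another design.** For a design $v'$, consider the linear system
$$\psi(u_m)=\ell_u(v'_m)\qquad(u\in\mathcal F,\ m\le M). \tag{10}$$
The unknowns are a function $\psi:S\to\mathbb R$ and affine functions $\ell_u$ on $\mathbb R^d$. Translate the designs so that $v_1=v_1'=0$.

At $v'=v$ there are two independent solutions, with $\psi(s)=1$ and $\psi(s)=s$. The minors of the system are integer polynomials in $v'$. By genericity, those that vanish at $v$ vanish identically. So the solution space has dimension at least two for every $v'$.

If $v'$ affinely spans $\mathbb R^d$, then $\psi$ determines all the $\ell_u$. Some solution therefore has $\psi$ nonconstant. Since $S$ is connected, at least one of its $\ell_u$ is nonconstant.

**Choice of the design.** By hypothesis, some nonzero dependence $c$ of $v$ has at most $k$ negative entries. By general position, the points in its support affinely span $\mathbb R^d$, so every other point is an affine combination of them. Adding small multiples of the resulting dependences makes all zero entries of $c$ positive and preserves the other signs. Then $c$ has at least $M-k=d+1$ positive entries.

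Choose the points $v'_m$ with $c_m>0$ so that they affinely span $\mathbb R^d$. Place all other $v'_m$ at their $c$-weighted mean $\bar v$. Take a solution of (10) as above, and apply (3) with $f=\psi^2$. This gives
$$0=\sum_uw_u\sum_mc_m\,\ell_u(v'_m)^2=\sum_uw_u\sum_{m:\,c_m>0}c_m\big(\ell_u(v'_m)-\ell_u(\bar v)\big)^2>0,$$
a contradiction. ∎

### C.3 Proof of Proposition 6

We use Pólya's theorem. If a homogeneous polynomial is strictly positive on the simplex $\{x\ge0,\ \sum x_i=1\}$, then its product with any sufficiently high power of $\sum x_i$ has a positive coefficient on every monomial of its degree.

Let $z_1(x),\dots,z_r(x)$ be vectors in a Euclidean space that depend linearly on $x$. A *relation* is a vector of polynomials $R$ with $\sum_iR_iz_i=0$ identically. It is *positive* at $x$ if all $R_i(x)>0$.

**Lemma 10.** (i) If the vectors $z_i(x^0)$ positively span the space, some relation is positive at $x^0$.

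(ii) Let $\Delta$ be a compact subset of the simplex. If at each point of $\Delta$ some relation is positive, then a single homogeneous relation is positive on all of $\Delta$.

*Proof.* Let $Z(x)$ have columns $z_i(x)$. In (i), $Z(x^0)$ has full row rank and annihilates a strictly positive vector $r$. Take
$$R=\det(ZZ^\top)\,r-Z^\top\operatorname{adj}(ZZ^\top)Zr .$$

For (ii), combine finitely many locally positive relations using a continuous partition of unity on $\Delta$. Replace the partition functions by close polynomial approximations. The result is a relation that is positive on $\Delta$. Its homogeneous components are relations, and multiplying them by powers of $\sum x_i$ equalizes their degrees. ∎

Let $B$ be a $k\times M$ matrix whose rows form a basis of the dependences, so that $\mathcal A=\ker B$. Denote its columns by $b_m$. For each $k$-set $J$ of indices, put $\zeta_J=|\det(b_j)_{j\in J}|$. These numbers are positive by general position. Scale $B$ so that $\max_J\zeta_J=1$.

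By Cramer's rule, each $(k+1)$-set $T$ is the support of a profile $u^T$ with $|u^T_m|=\zeta_{T\setminus m}$ for $m\in T$. This profile is nonconstant, since $|T|<M$. Introduce a variable $x_J$ for each $k$-set, and define
$$z_T(x)=\sum_{m\in T}x_{T\setminus m}\,b_m\in\mathbb R^k .$$

**These vectors positively span $\mathbb R^k$ at every point $x$ of the simplex.** Let $\theta\in\mathbb R^k$ be nonzero. The dependence $c=B^\top\theta$ has at least $k+1$ positive entries. Among the sets $J$ with $x_J>0$, take one containing as many indices with $c_m>0$ as possible. Add one more such index to obtain $T$.

If $m\in T$ and $c_m<0$, maximality gives $x_{T\setminus m}=0$. Hence $\langle\theta,z_T(x)\rangle=\sum_{m\in T}c_mx_{T\setminus m}>0$. So no closed half-space through the origin contains all the $z_T(x)$, which proves the claim.

**A polynomial identity.** By Lemma 10, some homogeneous relation $R$ among the $z_T$ is positive on the simplex. With $Z=(z_T)_T$, the polynomial $\det(ZZ^\top)$ is also positive there. For large $\Lambda$, the vector $\Lambda R-Z^\top\operatorname{adj}(ZZ^\top)b_m$ is positive on the simplex, and $Z$ maps it to $-\det(ZZ^\top)b_m$.

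Homogenize and apply Pólya's theorem. We obtain forms $\sum_\alpha\rho_\alpha x^\alpha$ and $\sum_\alpha r_{m,T,\alpha}x^\alpha$, with all coefficients positive, such that
$$\sum_\alpha\rho_\alpha x^\alpha\,b_m+\sum_{T,\alpha}r_{m,T,\alpha}\,x^\alpha z_T(x)=0\qquad(m\le M). \tag{11}$$

**The balanced family.** Let $u\in[-1,1]^M$ be a nonconstant profile, and let $f$ be even with $f(0)=0$. Apply to (11) the linear functional that sends each monomial $x^\alpha$ to $f(u_m\zeta^\alpha)$, and sum over $m$. The result is
$$B\Big[\sum_\alpha\rho_\alpha\,f(\zeta^\alpha u)+\sum_{m,T,\alpha}r_{m,T,\alpha}\,f(u_m\zeta^\alpha u^T)\Big]=0 .$$

Take the nonzero profiles in this display together with their negatives, with the displayed weights, and merge duplicates. Then (3) holds for even $f$ vanishing at zero. It holds trivially for odd $f$ and for constants, and hence for all $f$. All these profiles are nonconstant and lie in $[-1,1]^M$. They include $u$, because some $\zeta_J$ equals one. ∎

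### C.4 Proof of Proposition 7

We work in $\mathbb R^M/\mathbb R\mathbf 1$. Fix a finite set $\mathcal U\subset[-1,1]^M$ of nonconstant profiles containing the following.

1. A basis of $\mathcal A$ lying in $(-1,1)^M$, together with its negatives.
2. For each $m$, profiles $\pm q^m$ with $q^m_m=1$ and $|q^m_j|<1$ for $j\ne m$. These exist because $k\ge1$, so each $v_m$ is a vertex of the convex hull.
3. For each $m$, nonzero multiples of the nonconstant members of $\{a^m,\tilde a^m,a^m+\tilde a^m\}$. Here $a^m$ and $\tilde a^m$ are profiles with $a^m_m=\tilde a^m_m=1$ and $a^m_j\tilde a^m_j=0$ for $j\ne m$.

To obtain the profiles in item 3, note that $M-1\le2d$ by (2). Split the indices other than $m$ into two sets of size at most $d$, and use general position to make one profile vanish on each set.

A union of balanced families, with weights added, is balanced. By Proposition 6, $\mathcal U$ is therefore contained in a symmetric balanced family $\mathcal F\subset[-1,1]^M$.

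**Step 1: additivity.** For $z\in\mathbb R^M$, let $[z]$ denote the map $f\mapsto f(z)$ modulo $\mathbb R\mathbf 1$. Let $\mathcal L$ be the span of the maps $[\alpha u+\beta\mathbf 1]$ with $u\in\mathcal U$ and $\alpha\neq0$. The element
$$[\alpha(a^m+\tilde a^m)+\beta\mathbf 1]-[\alpha a^m+\beta\mathbf 1]-[\alpha\tilde a^m+\beta\mathbf 1]$$
of $\mathcal L$ sends $f$ to $\big(f(\beta+2\alpha)-2f(\beta+\alpha)+f(\beta)\big)e_m$. So for all $s,s'$, the space $\mathcal L$ contains the map
$$f\mapsto\Big(f(s)+f(s')-2f\big(\tfrac{s+s'}2\big)\Big)e_m .$$

Subtract the same map for the pair $(s+s',0)$, take $s=z_m$ and $s'=z'_m$, and sum over $m$. This gives $[z]+[z']-[z+z']\in\mathcal L$. Since $\mathcal U$ contains a basis of $\mathcal A$, it follows that
$$\sum_i[z^i]\in\mathcal L\qquad\text{whenever}\qquad\sum_iz^i\in\mathcal A. \tag{12}$$

**Step 2: an identity whose coefficients are positive at $f(s)=s$.** For each $s$, the vectors $w_u1_{\{s\}}(u)$, $u\in\mathcal F$, have their sum in $\mathcal A$ by (3). By (12), the map
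$$\nu_s(\tilde f)=\sum_{u\in\mathcal F}\big(\tilde f(w_u)-\tilde f(0)\big)1_{\{s\}}(u)$$
belongs to $\mathcal L$. Symmetry of $\mathcal F$ gives $\nu_{-s}=\nu_s$. For any two functions $f$ and $\tilde f$, we therefore have
$$\sum_{u\in\mathcal F}\big(\tilde f(w_u)-\tilde f(0)\big)f(u)\equiv\sum_{s>0}\big(f(s)+f(-s)-2f(0)\big)\nu_s(\tilde f)\equiv\sum_{i=1}^rE_i(f)\,\tilde f(\alpha_i\hat u^i+\beta_i\mathbf 1). \tag{13}$$
Here $\hat u^i\in\mathcal U$ and $\alpha_i\ne0$. Each $E_i$ is a finite linear combination of evaluations in $[-1,1]$, and it vanishes on affine functions.

Put $Q_0(s)=s$ and $Q_i(s)=\varepsilon(\alpha_is+\beta_i)$. Choose $\varepsilon>0$ so small that each $Q_i$ maps $[-1,1]$ into itself and all $\varepsilon w_u\le1$. Use (13) with $f\circ Q_j$ in place of $f$ and with $\tilde f(s)=f(\varepsilon s)$. Summing over $j=0,\dots,r$ gives
$$\sum_{j=0}^r\sum_{u\in\mathcal F}\big(f(\varepsilon w_u)-f(0)\big)f(Q_ju)-\sum_{i=1}^r\Big(\sum_{j=0}^rE_i(f\circ Q_j)\Big)f(Q_i\hat u^i)\equiv0. \tag{14}$$

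Every profile in the second sum also occurs in the first, because $\mathcal U\subset\mathcal F$. At $f(s)=s$, the coefficients in the first sum are positive and those in the second are zero. Let $\mathcal Y\supset\mathcal U$ be the set of profiles in (14). They are nonconstant and lie in $[-1,1]^M$.

**Step 3: positivity on a triangle.** Let $-1=s_0<\dots<s_n=1$ include all points at which (14) evaluates $f$. Put $x_i=f(s_i)-f(s_{i-1})$. For $u\in\mathcal Y$, the class of $f(u)$ is a linear function $z_u(x)$.

The coefficients in (14) vanish on constant functions, so they too are linear in $x$. Thus (14) is a relation among the $z_u$. It is positive at the point $\lambda$ of the simplex given by $\lambda_i=(s_i-s_{i-1})/2$.

Let $\delta_1,\dots,\delta_n$ be the vertices of the simplex, and let $\Delta=\operatorname{conv}\{\lambda,\delta_1,\delta_n\}$. At $x=a\lambda+b\delta_1+b'\delta_n$, the profiles in item 1 give $z_u=au/2$, while
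$$z_{q^m}=aq^m/2+b'e_m,\qquad z_{-q^m}=-aq^m/2-be_m .$$
The cone generated by the $z_u(x)$ thus contains $b'e_m$ and $-be_m$ for every $m$. Since $\sum_me_m\equiv0$, it is the whole quotient space whenever $x\in\Delta\setminus\{\lambda\}$.

By Lemma 10, there is a homogeneous relation $(R_u)_{u\in\mathcal Y}$ that is positive on $\Delta$. It is then positive on an open convex cone $\Omega\supset\Delta$.

**Step 4: positivity on a whole simplex.** Choose $\eta>0$ such that $\lambda+\eta\delta_i\in\Omega$ for all $i$. Choose a continuous $\chi:\mathbb R\to[0,1]$ with compact support in $(-1,1)$ and with $\chi=1$ on $[s_1,s_{n-1}]$. The vectors
$$\eta\delta_i+\chi(\theta)\lambda,\qquad 1\le i\le n,\quad\theta\in(s_{i-1},s_i], \tag{15}$$
all lie in one compact subset of $\Omega$.

For a large integer $J$, put $T_j(s)=j/J^2+s/J$ and $\pi_j=\chi(j/J^2)/(2J)$. Keep the finitely many integers $j$ with $\pi_j>0$. For large $J$, these $T_j$ map $[-1,1]$ into itself. Define
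$$\bar f=\eta f+\sum_j\pi_j\,f\circ T_j .$$

Take $f=1_{[\theta,\infty)}$ with $\theta\in(-1,1]$. The $i$-th increment of $\sum_j\pi_jf\circ T_j$ is the sum of $\pi_j$ over the integers $j$ with
$$\theta-s_i/J\le j/J^2<\theta-s_{i-1}/J .$$
There are $2J\lambda_i+O(1)$ such integers, so this sum tends to $\chi(\theta)\lambda_i$ uniformly in $\theta$. The increment vector of $\bar f$ therefore converges uniformly to (15). Fix $J$ so large that it lies in $\Omega$ for all $\theta\in(-1,1]$.

Let $x'$ be the vector of increments of a general $f$ along the finite set consisting of all $s_i$ and all $T_j(s_i)$. The increments of $\bar f$ along $s_0,\dots,s_n$ form a linear function $Hx'$. By the previous paragraph, $H$ maps each vertex of the $x'$-simplex into $\Omega$. By convexity, it maps the whole simplex into $\Omega$.

Applying the relation of Step 3 to $\bar f$ gives
$$\sum_{u\in\mathcal Y}R_u(Hx')\Big(\eta f(u)+\sum_j\pi_jf(T_ju)\Big)\equiv0 .$$
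This is a homogeneous relation among the classes of $f(u)$ and $f(T_ju)$, and it is positive on the entire $x'$-simplex.

**Step 5: integer coefficients.** By Pólya's theorem, we may take this relation to have some degree $K\ge1$ and all coefficients positive. The relations of degree $K$ are the solutions of a linear system with integer coefficients. Hence there is one with positive rational coefficients, and then one with positive integer coefficients.

Expand it into monomials, and repeat each monomial according to its coefficient. Every variable $x'_i$ has the form $f(b)-f(a)$ with $a<b$, so the result is (4). ∎
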